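\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\Prob}{\mathsf{P}}
\DeclareMathOperator{\ME}{\mathsf{E}}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\der}{\mathrm{d}}
\newcommand{\dd}{\mathfrak{d}}
\newcommand{\sx}{\mathsf{x}}
\newcommand{\sy}{\mathsf{y}}
\newcommand{\Xobs}{X^{\rm obs}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\title{Generic identifiability of logit models with normal errors on a finite design: heteroscedastic Berkson model and mixed logit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A binary or multinomial logit model is observed at finitely many design points. At each point the linear predictor is normal, and its mean and covariance are linear in unknown parameters. Examples are logistic regression with heteroscedastic Berkson error and the mixed logit with normal coefficients.

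We show that, apart from a borderline case, a count decides whether almost every parameter value is identifiable. For each set of design points, compare the number of parameters that affect only these points with the number of free probabilities at these points. If the first number is larger for some set, then almost no parameter value is locally identifiable. If it is never larger, then almost every value is locally identifiable. If, in addition, it is smaller for every nonempty set, then almost every value is globally identifiable.

For binary responses this holds for every design on which all the variances can be positive, once uninformative and duplicate points are removed. For multinomial responses the positive results need a nondegeneracy condition. It holds, for instance, if the coefficients have an unrestricted covariance matrix and the alternatives in each choice set are affinely independent. The proof rests on the algebraic independence of the derivatives of logistic-normal integrals.

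\medskip\noindent
\textbf{Keywords:} logistic regression, Berkson model, mixed logit, identifiability, algebraic independence.

\noindent\textbf{MSC:} 62J12, 62P20, 12H05.
\end{abstract}

\section{Introduction}

\paragraph{Statistical model}
There are $n$ design points. At point $i$ the response $Y_i$ takes the values $0,1,\dots,q_i$, and
\[
\Prob(Y_i=j\mid\eta_i)=\frac{\exp(\eta_{ij})}{1+\exp(\eta_{i1})+\dots+\exp(\eta_{iq_i})},
\quad j=1,\dots,q_i,\qquad \eta_i\sim N(m_i,S_i).
\]
The vector $\eta_i$ is not observed. The parameter is $\theta=(\beta,\sigma)\in\R^{d_1}\times\R^{d_2}=\R^d$. The mean $m_i=m_i(\beta)$ and the symmetric matrix $S_i=S_i(\sigma)$ are known linear functions, which we also write as $m_i(\theta)$ and $S_i(\theta)$. The parameter set $\Theta$ consists of all $\theta$ for which every $S_i$ is positive semidefinite. We assume that its interior $\Theta^\circ$ is not empty.

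Let $P(\theta)$ be the vector of the probabilities $P_{ij}=\Prob(Y_i=j)$, $j\ge1$. A value $\theta$ is \emph{identifiable} if $P(\theta')\ne P(\theta)$ for all other $\theta'\in\Theta$. It is \emph{locally identifiable} if this holds for $\theta'$ near $\theta$. ``Almost every'' refers to Lebesgue measure on $\R^d$; the design is always fixed. If the responses are independent, then $P$ determines the distribution of the sample. If they are dependent, as in panel data, then $P$ is still observable, so the positive results below remain valid.

We use the following condition.

\medskip\noindent
\textbf{Condition (A).} There are $b\in\R^{d_1}$, $\sigma^0\in\R^{d_2}$ and $\kappa_1,\dots,\kappa_n>0$ such that
\begin{enumerate}
\item[1)] for each $i$, we have $S_i(\sigma^0)=\kappa_i\,m_i(b)m_i(b)^\top$, and the entries of $m_i(b)$ are linearly independent over $\Q$;
\item[2)] if $i\ne j$ and $\kappa_i=\kappa_j$, then no relabeling of the response categories turns the function $m_i$ into the function $m_j$.
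\end{enumerate}

There are two main examples.

\emph{The binary model} has $q_i=1$, $m_i=x_i^\top\beta$ and $S_i=w_i^\top\sigma$. It includes logistic regression on $X_i=\Xobs_i+U_i$ with Berkson error $U_i\sim N(0,\tau^2(\Xobs_i))$, where the function $\tau^2$ lies in a given finite-dimensional space. In that case $m_i=\beta_0+\beta_1\Xobs_i$ and $S_i=\beta_1^2\tau^2(\Xobs_i)$. A point with $x_i=0$ carries no information, and points with $(x_i,w_i)=(\pm x_j,w_j)$ duplicate each other. After uninformative and duplicate points are removed, (A) holds whenever some $\sigma$ makes all the variances positive. Indeed, take $b$ with all $x_i^\top b\ne0$, and take $\sigma^0$ for which the numbers $w_i^\top\sigma^0$ are positive and differ for different vectors $w_i$.

\emph{The mixed logit} has a choice set at each design point. Alternative $j=0,\dots,q_i$ has the attribute vector $x_{ij}$, and the coefficient vector has the distribution $N(\beta,\Sigma)$. Thus $m_i=X_i\beta$ and $S_i=X_i\Sigma X_i^\top$, where now $X_i$ denotes the matrix with rows $(x_{ij}-x_{i0})^\top$. The matrix $\Sigma$ lies in a given linear space spanned by positive semidefinite matrices, so nonrandom coefficients are allowed. Choice sets that are translates of each other are counted once. Suppose that this space contains all symmetric matrices supported on some block of attributes, and that the rows of each $X_i$, restricted to the block, are linearly independent over $\Q$. Then (A) holds with $\Sigma^0=bb^\top$ and $\kappa_i=1$, for almost every $b$ supported on the block. In particular, (A) holds if $\Sigma$ is unrestricted and the alternatives in each choice set are affinely independent.

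For a set $I\subset\{1,\dots,n\}$ of design points, put
\[
q(I)=\sum_{i\in I}q_i,\qquad
\delta(I)=\dim\bigl\{\theta\in\R^d:\ m_i(\theta)=0,\ S_i(\theta)=0\ \text{ for all } i\notin I\bigr\}.
\]
So $q(I)$ counts the free probabilities at the points of $I$, and $\delta(I)$ counts the parameters that affect no other point. Under (A), we prove that almost every $\theta$ is locally identifiable if and only if
\begin{equation}\label{eq:weak}
\delta(I)\le q(I)\quad\text{for all } I
\end{equation}
(Theorem~\ref{thm:local}). Our main result, Theorem~\ref{thm:global}, states that under (A) almost every $\theta$ is identifiable if
\begin{equation}\label{eq:strict}
\delta(\varnothing)=0\quad\text{and}\quad \delta(I)<q(I)\quad\text{for all } I\ne\varnothing .
\end{equation}

For example, let the Berkson error variance be an unknown polynomial of degree at most $l$ in $\Xobs$. Then \emph{any} $l+4$ distinct values of $\Xobs$ identify almost every parameter value, and $l+2$ values never do. Any six values identify almost every logistic regression with jointly normal random intercept and slope.

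In the borderline case, where \eqref{eq:weak} holds and \eqref{eq:strict} fails, both outcomes occur with the same counts (Proposition~\ref{prop:border}). An exceptional null set cannot be avoided: in the binary model with $\beta=0$, all the probabilities equal $1/2$. We do not treat multinomial designs that violate (A), as designs with diagonal $\Sigma$ and integer attribute levels usually do.

\paragraph{Overview}
Binary regression with Berkson error was studied by Burr \cite{Burr}. For one regressor and a constant error variance, Shklyar showed that two design points identify the logistic model if the variance is known \cite{Sh12,Sh15}, and that four points do if it is unknown \cite{Sh15}. The four-point theorem is the closest earlier result. In its setting it is stronger than ours, because it covers every parameter value. Its proof counts the intersections of a straight line with one convex-concave curve. When the variance changes from point to point, each point has its own curve, and that argument no longer applies. Condition \eqref{eq:strict} explains the number four as the number of parameters plus one.

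For the mixed logit \cite{MT}, Fox, Kim, Ryan and Bajari \cite{FKRB} identify the distribution of the coefficients nonparametrically, using continuously varying attributes. Choice experiments have only finitely many choice sets. Walker, Ben-Akiva and Bolduc \cite{WBB} give order and rank conditions for normal error components. These concern the covariance matrix of the utility differences and do not show that finitely many choice probabilities determine the parameters. By a theorem of Sontag \cite{Sontag} on analytic families, $2d+1$ generically chosen experiments separate any two parameter values that can be separated at all. This gives no information about a prescribed design, such as one with integer levels. Recent work on logit models with random effects still assumes global uniqueness and checks local identifiability numerically; see \cite[Section S4.3]{Budget}. We know of no earlier general criterion for global identifiability on a prescribed finite design.

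The difficulty is that $P$ is transcendental, so nothing is known in advance about where a second solution might lie. We first prove that the derivatives of the logistic-normal integrals at the design points are algebraically independent. If a second solution existed on an open set, this would let us perturb the derivatives freely and carry the second solution along. The heat equation then forces the two solutions to coincide.

Several tools are borrowed. The gap argument for Dirichlet series in Appendix~\ref{app:indep} is in the tradition of Ostrowski \cite{Ostr}. Field derivations are used in the spirit of Ax \cite{Ax}. The lemma in Appendix~\ref{app:op} is a version of the standard good filtration argument for modules over rings of differential operators \cite[Chapter 2]{HTT}. The rank computation uses a theorem of Lov\'asz \cite{Lovasz}. For the logistic-normal integral as a special function, see Pirjol \cite{Pirjol}.

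\section{Convolution of the multinomial logistic function with a normal law}

For $y\in\R^q$, let $\ell(y)=\ln(1+e^{y_1}+\dots+e^{y_q})$. For a multi-index $\alpha\ne0$, define
\[
L_\alpha(m,S)=\ME\,\partial^\alpha\ell(m+\xi),\quad \xi\sim N(0,S),
\qquad u_{i\alpha}(\theta)=L_\alpha\bigl(m_i(\theta),S_i(\theta)\bigr).
\]
Then $P_{ij}=u_{i,e_j}$, where $e_j$ is the $j$th unit vector.

Each $\partial^\alpha\ell$ is a polynomial in the first derivatives of $\ell$, and these are bounded and holomorphic in the tube $\max_j|\operatorname{Im}y_j|<\pi/4$. The range of $S_i(\theta)$ is the same for all $\theta\in\Theta^\circ$, because a nonnegative linear function $z^\top S_i(\theta)z$ that vanishes at an interior point vanishes identically. Writing the expectation as an integral over this range, we see that $u_{i\alpha}$ is real analytic on $\Theta^\circ$. It is also continuous on $\Theta$. The heat equation for the normal density gives
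\begin{equation}\label{eq:heat}
\der u_{i\alpha}=\sum_j u_{i,\alpha+e_j}\,\der m_{ij}
+\frac12\sum_{j,l}u_{i,\alpha+e_j+e_l}\,\der (S_i)_{jl}.
\end{equation}
In particular, $P$ is Lipschitz on the convex set $\Theta$.

For any real array $v=(v_{i\alpha})$, define a formal power series $F_{ij}(v;\vartheta)$ in $\vartheta\in\R^d$ as follows. Expand
\begin{equation}\label{eq:symbol}
z_j\exp\Bigl(z^\top m_i(\vartheta)+\tfrac12 z^\top S_i(\vartheta)z\Bigr)
\end{equation}
in powers of $\vartheta$. Each coefficient is a polynomial in $z\in\R^{q_i}$; replace every monomial $z^\alpha$ in it by $v_{i\alpha}$. By \eqref{eq:heat}, the Taylor series of $P(\theta+\vartheta)$ at $\vartheta=0$ is $F(u(\theta);\vartheta)$.

\begin{lemma}\label{lem:exp}
Let $a\in(0,\infty)^q$, and fix $m$ and $S$. As $t\to+\infty$, there is an asymptotic expansion
\[
L_\alpha(m-ta,S)\sim\sum_{k\ne0}c_k\,k^\alpha\exp\Bigl(k^\top m+\tfrac12k^\top Sk\Bigr)e^{-t\,k^\top a},
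\qquad c_k=(-1)^{|k|-1}\frac{(|k|-1)!}{k!},
\]
where $k$ runs over multi-indices.
\end{lemma}

\begin{proof}
For every $K$, uniformly in $y\in\R^q$,
\[
\partial^\alpha\ell(y)=\sum_{0<|k|\le K}c_kk^\alpha e^{k^\top y}+O\Bigl(\sum_j e^{(K+1)y_j}\Bigr).
\]
If $\sum_je^{y_j}\le1/2$, this follows from the series for the logarithm. Otherwise it follows from the boundedness of $\partial^\alpha\ell$. Put $y=m-ta+\xi$ and take expectations. The remainder becomes $O(\exp(-t(K+1)\min_ja_j))$.
\end{proof}

A relabeling of the categories replaces $(m_i,S_i)$ by $(Am_i,AS_iA^\top)$ with $A\in GL(q_i,\mathbb Z)$. This does not affect (A), the counts, or identifiability. Under (A), the numbers $0,m_{i1}(b),\dots,m_{iq_i}(b)$ are distinct. From now on we give the label $0$ to the category with the largest of them, so that
\begin{equation}\label{eq:label}
m_i(b)=-a_i,\qquad a_i\in(0,\infty)^{q_i}.
\end{equation}

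The next lemma is proved in Appendix~\ref{app:indep}.

\begin{lemma}\label{lem:indep}
Under \textup{(A)}, the functions $u_{i\alpha}$ on $\Theta^\circ$, $1\le i\le n$, $\alpha\ne0$, are algebraically independent over $\R$.
\end{lemma}

Let $\K$ be the countable subfield of $\R$ generated by the coefficients of the linear functions $m_i$ and $S_i$. Call $\theta\in\Theta^\circ$ \emph{typical} if the numbers $u_{i\alpha}(\theta)$ are algebraically independent over $\K$. There are countably many polynomials over $\K$, and a nonzero analytic function on $\Theta^\circ$ vanishes only on a null set. Hence, under (A), almost every $\theta$ is typical.

\section{Local identifiability}

We use the following theorem of Lov\'asz \cite{Lovasz}, which is a form of the matroid intersection theorem. \emph{Let $\mathcal L$ be a linear space of linear maps between finite-dimensional real spaces, spanned by maps of rank one. Then $\mathcal L$ contains an injective map if and only if $\dim\mathcal LN\ge\dim N$ for every subspace $N$ of the domain.} Here $\mathcal LN$ is the span of the images of $N$ under all maps in $\mathcal L$.

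\begin{lemma}\label{lem:rank}
Let $\theta$ be typical. If \eqref{eq:weak} holds, then the Jacobian matrix $\der P(\theta)$ has rank $d$. If \eqref{eq:strict} holds, then it has rank $d$ even after any one row is deleted.
\end{lemma}

\begin{proof}
By \eqref{eq:heat}, the entries of $\der P$ are linear forms over $\K$ in the $u_{i\alpha}$ with $|\alpha|\in\{2,3\}$. Let $\mathcal L$ be the space of matrices obtained by giving these variables arbitrary real values. A minor that does not vanish identically on $\mathcal L$ does not vanish at a typical point. So it suffices to find one matrix of rank $d$ in $\mathcal L$.

For fixed $s$, the arrays $(z^\alpha)_{|\alpha|=s}$, $z\in\R^{q_i}$, span all arrays indexed by $|\alpha|=s$. Therefore $\mathcal L$ is spanned by the maps
\[
\vartheta\mapsto \bigl(z^\top m_i(\vartheta)\bigr)z,\qquad
\vartheta\mapsto \bigl(z^\top S_i(\vartheta)z\bigr)z,
\]
whose values are placed in the $i$th block of $\bigoplus_i\R^{q_i}$. These maps have rank at most one.

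Let $N\subset\R^d$ be a subspace, and let $I$ be the set of those $i$ for which $(m_i,S_i)$ does not vanish on $N$. Then $\dim N\le\delta(I)$. For $i\in I$, one of the two maps above is nonzero on $N$ for a nonempty open set of $z$. Hence $\mathcal LN=\bigoplus_{i\in I}\R^{q_i}$, which has dimension $q(I)$. Lov\'asz's theorem gives the first assertion.

After a row is deleted, the space is still spanned by maps of rank at most one, and $\dim\mathcal LN$ drops by at most one. Under \eqref{eq:strict}, either $I=\varnothing$ and $N=0$, or $\dim N\le q(I)-1$. This gives the second assertion.
\end{proof}

\begin{thm}\label{thm:local}
If \textup{(A)} and \eqref{eq:weak} hold, then for almost every $\theta$ the matrix $\der P(\theta)$ has rank $d$ and $\theta$ is locally identifiable. If \eqref{eq:weak} fails, then almost every $\theta$ lies on a curve along which $P$ is constant.
\end{thm}

\begin{proof}
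The first statement follows from Lemmas \ref{lem:indep} and \ref{lem:rank}. Suppose that $\delta(I)>q(I)$. By \eqref{eq:heat}, $\der P$ maps a subspace of dimension $\delta(I)$ into one of dimension $q(I)$, so its rank is less than $d$ everywhere. By analyticity, the rank attains its maximum on an open set of full measure. The constant rank theorem on this set gives the curves.
\end{proof}

\section{Global identifiability}

\begin{lemma}\label{lem:rigid}
Assume \textup{(A)} and \eqref{eq:strict}. Let $T\colon N_0\to N_1$ be an analytic diffeomorphism between open subsets of $\Theta^\circ$ such that $P\circ T=P$. Then $T(\theta)=\theta$ for all $\theta\in N_0$.
\end{lemma}

\begin{proof}
Fix a design point $i$. In steps 1)--4), take $\theta\in N_0$ such that $T(\theta)$ is typical. Such $\theta$ are dense in $N_0$.

\medskip
1) \emph{A linear identity.}
Let $\hat T(\vartheta)$ be the Taylor series of $T(\theta+\vartheta)-T(\theta)$. The equation $P\circ T=P$ gives an identity of formal series,
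\begin{equation}\label{eq:formal}
F\bigl(u(T(\theta));\hat T(\vartheta)\bigr)=F\bigl(u(\theta);\vartheta\bigr).
\end{equation}

A derivation of the field $\R$ is an additive map $\dd\colon\R\to\R$ with $\dd(xy)=x\,\dd y+y\,\dd x$. There is a derivation that vanishes on $\K$ and takes any prescribed values on a family that is algebraically independent over $\K$ \cite[Chapter VIII, \S5]{Lang}. Given $z\in\R^{q_i}$, choose such a derivation so that the array $v=\dd\,u(T(\theta))$ has the entries
\[
v_{i\alpha}=z^\alpha,\qquad v_{j\alpha}=0\quad(j\ne i).
\]
Put $v'=\dd\,u(\theta)$. The series $\hat T$ has no constant term. So each coefficient on the left of \eqref{eq:formal} is a polynomial over $\K$ in finitely many of the numbers $u_{j\alpha}(T(\theta))$ and of the coefficients of $\hat T$. Apply $\dd$ to all coefficients in \eqref{eq:formal}. Since $F$ is linear in its first argument, the Leibniz rule gives
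\begin{equation}\label{eq:derived}
F\bigl(v;\hat T(\vartheta)\bigr)+\der P\bigl(T(\theta+\vartheta)\bigr)\,(\dd\hat T)(\vartheta)=F(v';\vartheta).
\end{equation}
Here and below, analytic functions are identified with their Taylor series.

By Lemma~\ref{lem:rank} and Cramer's rule, near $T(\theta)$ the row $(i,1)$ of $\der P$ is a combination of the other rows with analytic coefficients. So there is an analytic row vector $\omega(\vartheta)$, independent of $z$, with
\[
\omega(\vartheta)\,\der P\bigl(T(\theta+\vartheta)\bigr)=0,\qquad\omega_{i1}\equiv1 .
\]
Let $\omega_i$ be its $i$th block. Multiplying \eqref{eq:derived} by $\omega$ and using \eqref{eq:symbol}, we obtain
\begin{equation}\label{eq:linear}
(\omega_iz)\,e^{\varphi+\psi}=\omega\,F(v';\vartheta),
\qquad \varphi=z^\top m_i(\hat T(\vartheta)),\quad\psi=\tfrac12z^\top S_i(\hat T(\vartheta))z .
\end{equation}
The array $v'$ depends on $z$ in an unknown way, so we eliminate it.

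\medskip
2) \emph{Elimination of $v'$.}
Choose a basis of $\R^d$ that starts with $(b,0)$ and $(0,\sigma^0)$, and let $\partial_1,\dots,\partial_d$ be the derivatives along its vectors. Give $\partial_1$ weight $1$ and the other derivatives weight $2$. The operator $\partial_1$ multiplies \eqref{eq:symbol} by $z^\top m_i(b)$. By (A), the operator $\partial_2$ multiplies it by $\frac12\kappa_i(z^\top m_i(b))^2$. The same holds at every design point. Hence
\[
Q=\prod_{j=1}^n\bigl(\kappa_j\partial_1^2-2\partial_2\bigr)
\]
annihilates all components of $F(v';\vartheta)$, whatever $v'$ is. The operator $Q$ is homogeneous of weight $2n$.

By Lemma~\ref{lem:op} of Appendix~\ref{app:op}, there are $\nu\ge1$ and a differential operator $B$ of weight less than $w=2n\nu$ such that $Q^\nu-B$ annihilates $\omega F(v';\vartheta)$ for all $v'$. The coefficients of $B$ are formal series that do not depend on $z$. By \eqref{eq:linear},
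\begin{equation}\label{eq:poly}
(Q^\nu-B)\bigl[(\omega_iz)\,e^{\varphi+\psi}\bigr]\Big|_{\vartheta=0}=0\qquad\text{for all }z\in\R^{q_i}.
\end{equation}
Since $\varphi$ and $\psi$ vanish at $\vartheta=0$, the left-hand side is a polynomial in $z$. Note that $\varphi$ is linear in $z$, that $\psi$ is quadratic in $z$, and that the linear form $\omega_i(0)z$ is not zero.

\medskip
3) \emph{The matrix $S_i\circ T$ is constant in the direction $(b,0)$.}
Each differentiation in \eqref{eq:poly} raises the degree in $z$ by at most two. The operator $Q^\nu-B$ has order $w$, and its only term of that order is a positive multiple of $\partial_1^w$. So the part of degree $2w+1$ in \eqref{eq:poly} is a positive multiple of
\[
(\omega_i(0)z)\,\bigl(\partial_1\psi(0)\bigr)^w .
\]
Thus $\partial_1(S_i\circ T)(\theta)=0$. By density and continuity,
\begin{equation}\label{eq:Sconst}
\partial_1(S_i\circ T)=0\quad\text{on }N_0 .
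\end{equation}

\medskip
4) \emph{The vector $m_i\circ T$ is affine in the direction $(b,0)$.}
Return to \eqref{eq:poly}. By \eqref{eq:Sconst}, the series $\partial_1\psi$ is zero, so $\partial_1$ raises the degree in $z$ by at most one. Hence every operator raises the degree by at most its weight. The part of degree $w+1$ in \eqref{eq:poly} therefore comes from $Q^\nu$ alone, and it equals
\[
(\omega_i(0)z)\prod_{j=1}^n\bigl(\kappa_j(\partial_1\varphi(0))^2-2\,\partial_2\psi(0)\bigr)^\nu .
\]
By density and continuity again, for all $z$,
\[
\prod_{j=1}^n\Bigl(\kappa_j\bigl(z^\top\partial_1(m_i\circ T)\bigr)^2-z^\top\partial_2(S_i\circ T)\,z\Bigr)=0\quad\text{on }N_0 .
\]
On a segment in $N_0$ with direction $(b,0)$, the matrix $\partial_2(S_i\circ T)$ is constant by \eqref{eq:Sconst}. So the continuous function $z^\top\partial_1(m_i\circ T)$ takes finitely many values on the segment, and hence it is constant there.

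\medskip
5) \emph{Comparison at infinity.}
Take any $\theta\in N_0$, and denote the values of $(m_i,S_i)$ at $\theta$ and $T(\theta)$ by $(m,S)$ and $(m',S')$. By steps 3), 4) and \eqref{eq:label}, there is $a'\in\R^{q_i}$ such that
\begin{equation}\label{eq:line}
L_{e_j}(m'-ta',S')=L_{e_j}(m-ta_i,S),\qquad j=1,\dots,q_i,
\end{equation}
for small $t$. By analyticity, this holds for all real $t$.

Adding a vector $y$ to the linear predictor changes each logit probability by a factor between $\exp(-2\|y\|_\infty)$ and $\exp(2\|y\|_\infty)$. So on the left of \eqref{eq:line}, the ratio of the probabilities of categories $j$ and $0$ lies between two positive multiples of $\exp(-ta'_j)$. On the right, the same holds with $\exp(-ta_{ij})$. Hence $a'=a_i$.

Now apply Lemma~\ref{lem:exp} to both sides of \eqref{eq:line}. By (A), the exponents $k^\top a_i$ are distinct, so we can compare coefficients:
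\[
k^\top m'+\tfrac12k^\top S'k=k^\top m+\tfrac12k^\top Sk\qquad\text{for all multi-indices }k .
\]
Thus $m'=m$ and $S'=S$. This holds for every $i$, and $\delta(\varnothing)=0$ gives $T(\theta)=\theta$.
\end{proof}

\begin{thm}\label{thm:global}
If \textup{(A)} and \eqref{eq:strict} hold, then almost every $\theta\in\Theta$ is identifiable.
\end{thm}

\begin{proof}
Let $\Theta^*$ be the open set of points in $\Theta^\circ$ at which $\der P$ has rank $d$. By Theorem~\ref{thm:local}, the set $\Theta\setminus\Theta^*$ is null. Since $P$ is Lipschitz, the image of this set has zero $d$-dimensional Hausdorff measure. Since $P$ is locally bi-Lipschitz on $\Theta^*$, only a null set of points of $\Theta^*$ is mapped into that image.

It remains to consider pairs of distinct points $\theta^0,\theta^1\in\Theta^*$ with $P(\theta^0)=P(\theta^1)$. Choose a linear map $\pi$ with values in $\R^d$ such that $\pi\,\der P$ is invertible at both points. They have disjoint neighborhoods $N_0,N_1\subset\Theta^*$ that $\pi\circ P$ maps diffeomorphically onto the same ball. This defines an analytic diffeomorphism $T\colon N_0\to N_1$ with $\pi\circ P\circ T=\pi\circ P$.

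If $\theta\in N_0$, $\theta'\in N_1$ and $P(\theta)=P(\theta')$, then $\theta'=T(\theta)$. So $\theta$ is a zero of the analytic function $P\circ T-P$ on the connected set $N_0$. As $T$ is not the identity, this function is not identically zero, by Lemma~\ref{lem:rigid}. Its zeros therefore form a null set. Countably many products $N_0\times N_1$ cover all the pairs under consideration, and the theorem follows.
\end{proof}

\section{Identifiability for particular designs}

\begin{corollary}\label{cor:poly}
In the binary model, let $m_i$ and $S_i$ be the values at $n$ distinct real points of unknown polynomials of degrees at most $r\ge1$ and $l\ge0$, respectively. Then almost every parameter value is identifiable if $n\ge r+l+3$, is locally identifiable if $n=r+l+2$, and is not locally identifiable if $n\le r+l+1$.
\end{corollary}

\begin{proof}
There are no uninformative or duplicate points, and the variance can be a positive constant, so (A) holds. With $t=n-|I|$, we have $q(I)=n-t$ and
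\[
\delta(I)=(r+1-t)_++(l+1-t)_+ .
\]
If $\delta(I)>0$, then $\delta(I)+t\le r+l+2$, with equality for $t=0$. Apply Theorems \ref{thm:local} and \ref{thm:global}.
\end{proof}

The Berkson model with polynomial error variance is the case $r=1$, because the map $(\beta,\tau^2)\mapsto(\beta,\beta_1^2\tau^2)$ is a diffeomorphism for $\beta_1\ne0$. The model with jointly normal random intercept and slope is the case $r=1$, $l=2$.

\begin{corollary}
Consider the mixed logit with $r$ attributes and unrestricted $\beta$ and $\Sigma$. Almost every $(\beta,\Sigma)$ is identifiable in each of the following cases.
\begin{enumerate}
\item[\rm1)] No two choice sets are translates of each other, each $X_i$ has rank $r$ and has rows that are linearly independent over $\Q$, and $\sum_iq_i>r(r+3)/2$.
\item[\rm2)] We have $r\ge4$, and the design contains the $r^2$ paired comparisons with attribute differences $e_j$ and $e_j\pm e_l$, $j<l$. These need only two levels of each attribute.
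\end{enumerate}
\end{corollary}

\begin{proof}
1) Here $\delta(I)=r(r+3)/2$ if $I$ is the whole design, and $\delta(I)=0$ otherwise.

2) It suffices to use the listed comparisons. Fix one of them. After renumbering the attributes, it is $e_1$, $e_1+e_2$ or $e_1-e_2$, up to sign. Let $J_1$ consist of $e_2+e_4$ and of all $e_3+e_j$, $j\ne3$. Let $J_2$ consist of all $e_j$ with $j\ge2$, all $e_j-e_l$ with $j<l$ and $(j,l)\ne(1,2)$, and the two comparisons among $e_1$, $e_1\pm e_2$ other than the fixed one.

The sets $J_1$ and $J_2$ are disjoint and avoid the fixed comparison. The means on $J_1$ determine $\beta$, and the variances on $J_2$ determine $\Sigma$. So $\delta(\varnothing)=0$, and every $I$ containing the fixed comparison satisfies
\[
\delta(I)\le|I\cap J_1|+|I\cap J_2|<|I|.\qedhere
\]
\end{proof}

Finally, the counts do not decide the borderline case. This is already seen in the homoscedastic model of \cite{Sh15}.

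\begin{prop}\label{prop:border}
Let $m_i=\beta_0+\beta_1x_i$ and $S_i=s$ at three points $x_1<x_2<x_3$. If the points are equally spaced, then almost every $(\beta_0,\beta_1,s)$ is identifiable. For some other spacings, there is a nonempty open set of parameter values that are not identifiable.
\end{prop}

\begin{proof}
Let $\mu(p,s)$ be the solution $m$ of $L_1(m,s)=p$; in our notation $L_1$ is the response probability. Suppose that two parameter values with variances $s\ne s'$ give the same probabilities. Their means are related by $m_i'=h(m_i)$, where $h(y)=\mu(L_1(y,s),s')$. The function $h$ is odd, and by \cite[Lemma 3]{Sh15},
\[
\sign h''(y)=\sign(s-s')\sign y .
\]
For equally spaced points, put $\Delta=|m_2-m_1|$. Then
\[
0=h(m_1)-2h(m_2)+h(m_3)=\int_0^\infty h''(y)\bigl[(\Delta-|y-m_2|)_+-(\Delta-|y+m_2|)_+\bigr]\,\der y .
\]
If $\beta_1m_2\ne0$, then the bracket does not change sign and is nonzero near $y=|m_2|$, which is a contradiction. So $s'=s$, and then $\beta'=\beta$.

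For general spacing, probabilities $p_1<p_2<p_3$ are produced by a parameter value with variance $s$ if and only if
\[
R(s):=\frac{\mu(p_3,s)-\mu(p_2,s)}{\mu(p_3,s)-\mu(p_1,s)}=\frac{x_3-x_2}{x_3-x_1}.
\]
Let the logits of $p_1,p_2,p_3$ be $-16t$, $t$, $4t$. Then $R(0)=3/20$. Since $\partial_s\mu(p,0)=p-\frac12$, for large $t$ we have
\[
\frac{R'(0)}{R(0)}=\frac{p_3-p_2}{3t}-\frac{p_3-p_1}{20t}<0 .
\]
As $s\to\infty$, the ratio $\mu(p,s)/\sqrt s$ tends to the normal quantile $\Phi^{-1}(p)$. As $t\to\infty$, the three normal quantiles are asymptotic to $-4\sqrt{2t}$, $\sqrt{2t}$ and $2\sqrt{2t}$. Hence $R(\infty)\to1/6>3/20$.

Fix a large $t$. There are $0<s_1<s_2$ and $\rho\in(0,1)$ with $R(s_1)<\rho<\min(R(0),R(s_2))$. These inequalities persist for all nearby triples of probabilities. If $(x_3-x_2)/(x_3-x_1)=\rho$, then each such triple is produced by two different positive values of $s$. The preimage of this open set of triples is the required set.
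\end{proof}

\appendix

\section{Algebraic independence}\label{app:indep}

\begin{proof}[Proof of Lemma~\ref{lem:indep}]
1) \emph{Passage to formal series.}
Choose $\beta^1$ at which different linear forms among the $m_{ij}$ take different values. Put $\gamma_{ij}=\exp m_{ij}(\beta^1)$ and $\gamma_i^k=\prod_j\gamma_{ij}^{k_j}$. For $\rho>0$, the point $(\beta^1+tb,\,2\rho\sigma^0)$ lies in $\Theta$. Write $\sx=e^{-t}$ and $\sy=e^\rho$. By Lemma~\ref{lem:exp}, (A) and \eqref{eq:label}, the expansion of $u_{i\alpha}$ at this point, as $t\to+\infty$ with $\rho$ fixed, is
\[
f_{i\alpha}=\sum_{k\ne0}c_k\,k^\alpha\,\gamma_i^k\;\sx^{k^\top a_i}\,\sy^{\kappa_i(k^\top a_i)^2}.
\]
We regard these as formal series. The exponents of $\sx$ lie in the additive semigroup $\Lambda$ generated by $0$ and the $a_{ij}$, which has finitely many elements below any bound. The coefficient of each power of $\sx$ is a finite combination of nonnegative powers of $\sy$.

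A polynomial relation among the $u_{i\alpha}$ on $\Theta^\circ$ extends to $\Theta$ by continuity. Asymptotic expansions are unique, and distinct powers of $\sy$ are linearly independent functions of $\rho$. So the series $f_{i\alpha}$ satisfy the same relation. It suffices to show that these series are algebraically independent.

\medskip
2) \emph{A polynomial relation gives a linear one.}
Suppose that $R(f)=0$, where $R$ is a nonzero polynomial of least degree. For a variable with index $v=(i,\alpha)$, write $\kappa_v=\kappa_i$, and let $R_v$ be the corresponding partial derivative of $R$. Let $\kappa$ be the largest $\kappa_v$ among the variables that occur in $R$, and let it be attained at $v_0$. By minimality, $R_{v_0}(f)\ne0$. Choose a monomial $\sx^{\lambda_0}\sy^{\mu_0}$ that occurs in $R_{v_0}(f)$, and let $g_v$ be its coefficient in $R_v(f)$. Then $g_{v_0}\ne0$.

For large $\lambda\in\Lambda$, consider the coefficient of $\sx^{\lambda+\lambda_0}\sy^{\kappa\lambda^2+\mu_0}$ in $R(f)$. Each contribution to it comes from a product $f_{v_1}\cdots f_{v_s}$ with $s\le\deg R$ and from a choice of one term in each factor. Number the factors so that the chosen exponents of $\sx$ are $\lambda_1\ge\dots\ge\lambda_s$. Then
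\begin{equation}\label{eq:two}
\sum_j\lambda_j=\lambda+\lambda_0,\qquad\sum_j\kappa_{v_j}\lambda_j^2=\kappa\lambda^2+\mu_0 .
\end{equation}
It follows that $\lambda^2\le\lambda_1(\lambda+\lambda_0)$. So $\lambda_1\ge\lambda-\lambda_0$, and $\lambda_2+\dots+\lambda_s\le2\lambda_0$. Thus $\lambda_2,\dots,\lambda_s$ and $\varepsilon=\lambda_1-\lambda$ lie in a finite set that does not depend on $\lambda$. By \eqref{eq:two}, the difference $\kappa_{v_1}(\lambda+\varepsilon)^2-\kappa\lambda^2$ is bounded independently of $\lambda$. For large $\lambda$, this forces $\kappa_{v_1}=\kappa$ and $\varepsilon=0$.

So exactly one factor supplies $\sx^\lambda\sy^{\kappa\lambda^2}$, and the others together supply $\sx^{\lambda_0}\sy^{\mu_0}$. By the product rule, the coefficient under consideration equals
\[
\sum_{i:\,\kappa_i=\kappa}\ \sum_{k:\,k^\top a_i=\lambda}c_k\,G_i(k)\,\gamma_i^k,
\qquad\text{where}\quad G_i(k)=\sum_\alpha g_{i\alpha}k^\alpha .
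\]
Let $I$ be the set of those $i$ for which $\kappa_i=\kappa$ and the polynomial $G_i$ is not zero. Then $I\ne\varnothing$, and the series
\begin{equation}\label{eq:finite}
\sum_{i\in I}\sum_{k\ne0}c_k\,G_i(k)\,\gamma_i^k\,\sx^{k^\top a_i}
\end{equation}
has only finitely many nonzero coefficients.

\medskip
3) \emph{The linear relation is impossible.}
Put $E_i=1+\sum_j\gamma_{ij}\sx^{a_{ij}}$. By part 2) of (A) and the choice of $\beta^1$, the $E_i$, $i\in I$, are distinct.

\emph{Case 1: $q_i=1$ for all $i\in I$.}
Let $a$ be the least of the numbers $a_i$, $i\in I$, and let $k$ be a prime. If $a_j>a$ and $ka=k'a_j$ with an integer $k'$, then $k/k'$ is the reduced fraction for $a_j/a$. For each $j$, this can happen for only one prime. So for all large primes $k$, the coefficient of $\sx^{ka}$ in \eqref{eq:finite} is
\[
c_k\sum_{i\in I:\,a_i=a}G_i(k)\gamma_i^k .
\]
The numbers $\gamma_i$ in this sum are positive and distinct. The term with the largest of them dominates, so the sum is nonzero for large $k$. This is a contradiction.

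\emph{Case 2: $q_i\ge2$ for some $i\in I$.}
Let $\Gamma\subset\R$ be the additive group generated by $\Lambda$. It is free of finite rank. So the ring $\R[\Gamma]$ of finite combinations of the powers $\sx^\lambda$, $\lambda\in\Gamma$, is a ring of Laurent polynomials. It has unique factorization, and its units are the nonzero monomials.

For $j\in I$ and $y=(y_1,\dots,y_{q_j})$, the series $\sum_kc_kG_j(k)y^k$ is obtained by applying the operator $G_j(y_1\partial_{y_1},\dots,y_{q_j}\partial_{y_{q_j}})$ to $\ln(1+\sum_l y_l)$. Since $G_j(0)=0$, it is a rational function. Write it in lowest terms as $H_j(y)/(1+\sum_l y_l)^{r_j}$. It has infinitely many nonzero coefficients, so $r_j\ge1$. Let $\tilde H_j\in\R[\Gamma]$ be the result of substituting $y_l=\gamma_{jl}\sx^{a_{jl}}$ in $H_j$. The conclusion of step 2) says that
\begin{equation}\label{eq:nopole}
\sum_{j\in I}\tilde H_j/E_j^{r_j}\in\R[\Gamma].
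\end{equation}
We show that $E_i$ is irreducible, does not divide $\tilde H_i$, and does not divide any other $E_j$, $j\in I$. By unique factorization, this contradicts \eqref{eq:nopole}.

Extend $a_{i1},\dots,a_{iq_i}$ to a basis of the rational span of $\Gamma$. After division by a suitable positive integer $M$, this basis generates a group $\Gamma'\supset\Gamma$. In the corresponding variables of $\R[\Gamma']$, we have $E_i=1+\sum_l\gamma_{il}t_l^M$. This polynomial is irreducible by Eisenstein's criterion in $t_1$, since $1+\sum_{l\ge2}\gamma_{il}t_l^M$ is nonconstant and squarefree. Hence $E_i$ is irreducible in $\R[\Gamma]$ as well.

Suppose that $\tilde H_i=E_iZ$ with $Z\in\R[\Gamma]$. Keep only those terms of $Z$ whose exponents lie in the group generated by $a_{i1},\dots,a_{iq_i}$. The equality remains true. These generators are linearly independent over $\Q$, so $1+\sum_l y_l$ divides $H_i(y)$, which is false.

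Finally, suppose that $E_i$ divides $E_j$ for some $j\in I$, $j\ne i$. If $q_j\ge2$, then both are irreducible and both have lowest term $1$, so $E_i=E_j$, which is false. If $q_j=1$, then the Newton polytope of $E_j$ is a segment. But the Newton polytope of a nonzero multiple of $E_i$ has dimension at least $q_i\ge2$. This completes the proof.
\end{proof}

\section{An annihilating operator}\label{app:op}

Let $\mathcal O$ be the ring of real formal power series in $d$ variables, and let $\mathcal D$ be the ring of differential operators with coefficients in $\mathcal O$. Give $\partial_1,\dots,\partial_d$ positive integer weights, and give the elements of $\mathcal O$ weight $0$. The weight of an operator, or of a row of operators, is the largest weight of its terms.

\begin{lemma}\label{lem:op}
Let $Q$ be an operator with constant coefficients that is homogeneous of weight $p\ge1$, and let $\omega_1,\dots,\omega_N\in\mathcal O$. There are $\nu\ge1$ and $B\in\mathcal D$ of weight less than $\nu p$ such that
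\[
(Q^\nu-B)(\omega_1f_1+\dots+\omega_Nf_N)=0
\]
for all $f_1,\dots,f_N\in\mathcal O$ with $Qf_1=\dots=Qf_N=0$.
\end{lemma}

\begin{proof}
Regard $\omega=(\omega_1,\dots,\omega_N)$ as a row of multiplication operators. Consider the left submodules $\mathcal M_0=(\mathcal DQ)^N$ and $\mathcal M=\mathcal D\omega+\mathcal M_0$ of $\mathcal D^N$.

We first find $K\ge0$ with the following property: every element of $\mathcal M$ of weight at most $s$ is congruent modulo $\mathcal M_0$ to $B\omega$, for some $B$ of weight at most $s+K$. The graded ring associated with the weight filtration of $\mathcal D$ is the commutative ring $\mathcal O[\xi_1,\dots,\xi_d]$, which is Noetherian. So the module spanned by the leading parts of the elements of $\mathcal M$ is generated by the leading parts of finitely many $Z_1,\dots,Z_r\in\mathcal M$. By subtracting leading parts and using induction on the weight, we write each element of $\mathcal M$ of weight at most $s$ as $\sum_jA_jZ_j$, with all $A_j$ of weight at most $s$. Each $Z_j$ is congruent to some $B_j\omega$ modulo $\mathcal M_0$. Any $K\ge0$ that bounds the weights of the $B_j$ has the required property.

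For $A\in\mathcal D$, we have $QA=[Q,A]+AQ$, and the weight of $[Q,A]$ exceeds that of $A$ by at most $p-1$. By induction, $Q^\nu\omega$ is congruent modulo $\mathcal M_0$ to a row of weight at most $\nu(p-1)$. This row belongs to $\mathcal M$. Hence $(Q^\nu-B)\omega\in\mathcal M_0$ for some $B$ of weight at most $\nu(p-1)+K$. For $\nu=K+1$, this weight is less than $\nu p$. It remains to apply the row $(Q^\nu-B)\omega$ to the column $(f_1,\dots,f_N)^\top$.
\end{proof}

\end{document}
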